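# Minimum number of free parameters in the reverse em-problems for classical and quantum channel capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a channel with $n_1$ inputs and $n_2$ outputs is a maximum over $n_1-1$ parameters. When all inputs are used, Hayashi (arXiv:2403.09252) converted it, via the reverse em-problem, into a minimum over $n_2-n_1$ parameters. We determine how far such a conversion can go. We admit every finite procedure composed of algebraic operations, $\exp$, $\log$, and the solution of nonsingular systems of equations, in sequence or nested. We count the unknowns that are open at the same time. We consider channels with full-support outputs whose optimal input distribution is unique, positive, and nondegenerate. For such channels, the minimum count is $\min\{n_1-1,\,n_2-n_1\}$ for the classical capacity, and $\min\{n_1-1,\,n_2^2-n_1,\,\lfloor n_2/2\rfloor\}$ for the capacity of a classical-quantum channel of dimension $n_2$. We also find the exact values for degraded wire-tap channels and for one step of the reverse em-algorithm. The lower bounds hold in a neighborhood of every such channel, and they are attained in a neighborhood of almost every one. Admitting all Pfaffian functions changes no classical value and lowers the quantum values by at most one.

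## 1 Introduction

The capacity of a discrete memoryless channel is the maximum of the mutual information [1], and it is usually evaluated by the iteration of Arimoto [2] and Blahut [3]. In terms of information geometry [4], it is the largest divergence from an exponential family that occurs in a mixture family. Toyota [5] proposed to reach this maximum by running the em-algorithm backwards.

Hayashi [6] studied this *reverse em-problem* for general Bregman divergences. He constructed the backward step, and he derived a non-iterative method. Suppose that a channel has $n_2$ outputs and $n_1$ linearly independent inputs, all of which are used. Then its capacity is the minimum of an explicit convex function of $n_2-n_1$ free parameters. For $n_1=n_2$ nothing is left to minimize, and one recovers the analytical formulas of [7, 8]. For a classical-quantum (cq) channel of dimension $n_2$, the method has $n_2^2-n_1$ free parameters.

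These are achievability results, and they call for a converse. Another parameterization might need fewer parameters. The problem might even split into finitely many line searches, as a quadratic problem does under the conjugate gradient method.

In this paper, we prove the converse and the matching achievability. Algebraic operations, $\exp$, and $\log$ are free of charge. A procedure may solve any finite number of nonsingular systems of equations, one after another or one inside another. Its *number of free parameters* is the largest number of unknowns that are open at the same time. Table 1 gives the minimum over all procedures.

**Table 1.** Minimum number of free parameters ($n_1,n_2,n_3\ge2$).

| Problem | Minimum number |
|---|---|
| Capacity of a classical channel | $\min\{n_1-1,\ n_2-n_1\}$ |
| Secrecy capacity of a degraded wire-tap channel whose eavesdropper has $n_3$ outputs | $\min\{n_1-1,\ n_2+n_3-n_1-1\}$ |
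| Capacity of a cq channel | $\min\{n_1-1,\ n_2^2-n_1,\ \lfloor n_2/2\rfloor\}$ |
| One reverse em step, classical channel | $\min\{n_1,\ n_2\}-1$ |
| One reverse em step, cq channel | $\min\{n_1,\ n_2^2,\ \lceil (n_1+n_2)/2\rceil\}-1$ |

All outputs are assumed to have full support. For the capacities, the optimal input distribution is also assumed to be unique, positive, and nondegenerate. The lower bounds apply to any procedure that is correct on a nonempty open set of such instances. They are attained locally, near almost every instance.

Thus, for a classical channel, no procedure beats the better of the original maximization and the method of [6]. In particular, line searches never suffice when $n_1\ge3$ and $n_2\ge n_1+2$. The quantum case is different. For $n_1\approx n_2^2/2$, both known formulations have about $n_2^2/2$ parameters, whereas $\lfloor n_2/2\rfloor$ are necessary and sufficient. This reduction uses algebraic functions whose degree may be very large, so it says nothing about running time. We also determine the exact values when all Pfaffian functions [9] are free.

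All entries of Table 1 come from one matrix $A$. It describes the projection onto the mixture family that is orthogonal for the Fisher information. We show that a procedure with $r$ free parameters yields a basis, independent of the channel, in which all upper right corner blocks of $A$ have rank at most $r$. The analytical formulas of [7, 8] correspond to the case where $A$ is the identity.

Earlier negative results ask whether a formula or an algorithm exists at all. Liang [10] showed that the optimal input distribution has no algebraic solution in general, and recorded the existence of a closed form as an open problem. In our terms, that is the question of whether the minimum number is zero. Other obstructions concern Turing computability of the optimizer [11] and failure of analyticity [12]. They do not apply in the region considered here, where the capacity and the optimizer are analytic.

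Our tools are the differential forms of Ax [13] and Rosenlicht [14]. The codimension that we follow along a procedure is a linear version of the predimension used for exponential fields [15]. Related methods have shown that particular functions are not implicitly definable [16] or not Pfaffian [17]. The idea of cutting a computation in the middle parallels the lower bounds on the trellis complexity of a code [18].

Section 2 defines the number of free parameters, and Section 3 prepares the geometry of classical and quantum systems. Section 4 states the general theorems, which are proven in the appendices. Section 5 applies them to the three capacities, and Section 6 applies them to the reverse em-algorithm.

## 2 Number of free parameters

### 2.1 Definition

A *germ* means a germ of a holomorphic function of finitely many variables. A real analytic germ is identified with its complexification. A system $\Phi(y,t)=0$ of $s$ equations in $s$ unknowns $t$ is *nonsingular* at a solution $(y_0,t_0)$ when $\partial\Phi/\partial t$ is invertible there. It then defines a solution germ $t(y)$.

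A germ is *algebraic* when it is a component of the solution of a nonsingular polynomial system. Rational functions, simple roots of polynomials, and simple eigenvalues with their spectral projections are algebraic. Algebraic germs are closed under composition and differentiation.

A *Pfaffian chain* is a finite sequence of germs $f_1,f_2,\ldots$ such that
$$\frac{\partial f_i}{\partial y_j}=R_{ij}(y,f_1,\ldots,f_i)\tag{1}$$
with algebraic germs $R_{ij}$. Algebraic germs, $\exp$, and $\log$ belong to Pfaffian chains. So do the error function, the polylogarithms, and the Lambert function, away from their singular points.

**Definition 1.** The classes $\mathsf E_0\subset\mathsf E_1\subset\cdots$ are the smallest classes of germs with the following properties.

- **(E1)** $\mathsf E_0$ contains the algebraic germs and the germs of $\exp$ and $\log$.
- **(E2)** Each $\mathsf E_r$ is closed under composition.
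- **(E3)** If a nonsingular system has $s$ unknowns and its equations belong to $\mathsf E_{r-s}$, then its solution belongs to $\mathsf E_r$.

The classes $\mathsf P_r$ are defined in the same way, with all members of Pfaffian chains in (E1). For a germ or a tuple of germs $f$, we denote by $\kappa_{\mathsf E}(f)$ the least $r$ with $f\in\mathsf E_r$. We define $\kappa_{\mathsf P}(f)$ likewise.

The members of $\mathsf E_0$ are called *elementary*. By (E2), problems solved in sequence cost the maximum of their sizes. By (E3), nested problems cost the sum.

### 2.2 Basic properties

We have $\kappa_{\mathsf P}\le\kappa_{\mathsf E}$. Induction on the construction gives two further properties of each class.

- **(F1)** It is closed under partial differentiation.
- **(F2)** If it contains the germ of a function at one point, it contains the germs of that function at all nearby points.

By (F1), minimizing an elementary function over $s$ parameters, with a positive definite Hessian at the minimizer, gives a minimizer in $\mathsf E_s$. Hence Definition 1 covers the minimizations in [6].

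Case distinctions do not help. Suppose that a procedure with countably many analytic branches computes an analytic function on a set of positive measure. Then one branch computes it on an open set, by the identity theorem.

## 3 Classical and quantum systems

### 3.1 Entropy and Fisher information

A *system* is a finite list of components. Component $b$ has a size $d_b\ge2$ and a real weight $\epsilon_b\neq0$. It consists of the real diagonal matrices of size $d_b$ (classical) or of all Hermitian matrices of size $d_b$ (quantum). A *state* is a tuple $\sigma=(\sigma_b)$ of positive definite matrices of trace one. We denote by $\mathcal T$ the space of tuples of traceless matrices, and we set
$$m:=\dim\mathcal T,\qquad N:=\sum_b(d_b-1).\tag{2}$$
For a classical system, $m=N$. We define
$$\langle X,Y\rangle:=\sum_b\epsilon_b\operatorname{Tr}X_bY_b,\qquad H(\sigma):=-\langle\sigma,\log\sigma\rangle,\qquad D(\rho\|\sigma):=\langle\rho,\log\rho-\log\sigma\rangle .$$
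Let $g=g_\sigma$ be the Hessian of $-H$ on $\mathcal T$. It is the weighted sum of the Fisher informations of the components, of Bogoliubov type in the quantum case. It is definite on each component, and hence nondegenerate.

### 3.2 Spectral parameters

A state is *simple* when each quantum component has distinct eigenvalues. For a classical component, the eigenvalues are the entries and the spectral projections are the coordinate projections.

Near a simple state, we single out one eigenvalue $\bar\lambda_b$ of each component, with projection $\bar P_b$. We list the other eigenvalues as $\lambda_1,\ldots,\lambda_N$, with projections $P_1,\ldots,P_N$. When $\lambda_i$ belongs to component $b$, we set
$$w_i:=\lambda_i/\bar\lambda_b,\qquad\theta^i:=\log w_i,\qquad a_i:=(P_i-\bar P_b)/\epsilon_b\in\mathcal T .\tag{3}$$
Then
$$g(a_i,X)=\frac{\operatorname{Tr}P_iX_b}{\lambda_i}-\frac{\operatorname{Tr}\bar P_bX_b}{\bar\lambda_b},\tag{4}$$
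which is the derivative of $\theta^i$ in the direction $X$. The pinching
$$\Gamma(X):=\sum_j\langle X,P_j\rangle a_j$$
keeps the diagonal of $X\in\mathcal T$ in the eigenbasis. By (4), it is the $g$-orthogonal projection onto the span of the $a_i$.

## 4 Reverse em-problem

### 4.1 General formulation

In the three applications of [6], the minimum over the exponential family is explicit. What remains is a weighted entropy minus an affine function on a mixture family. We take this as our general form.

An instance is described by a real vector $z$ near $z_0$. Let $\nu=(\nu_j)$ be a finite list of algebraic germs that are positive for real $z$, and put $\beta:=(z,\nu,\log\nu)$. We are given tuples $\rho_1,\ldots,\rho_{k+1}$ of trace-one matrices of the system, and real numbers $h_1,\ldots,h_{k+1}$, with $k\ge1$. Their coordinates are real polynomials in $\beta$. The objective function is
$$J(p):=H\Big(\sum_xp_x\rho_x\Big)-\sum_xp_xh_x,\qquad\sum_xp_x=1.\tag{5}$$
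We assume that at $z_0$ it has a stationary point with nonsingular Hessian, at which $\sigma:=\sum_xp_x\rho_x$ is a simple state. This point extends to an analytic germ $p(z)$, characterized by
$$\langle\rho_x-\rho_{k+1},\log\sigma\rangle=h_{k+1}-h_x\qquad(x=1,\ldots,k).\tag{6}$$

Let $\mathcal M$ be the affine hull of the $\rho_x$, and let $L\subset\mathcal T$ be its direction. Since the Hessian is nonsingular, $\dim L=k$ and $g$ is nondegenerate on $L$. Let $\Pi$ be the $g$-orthogonal projection onto $L$. We define the $N\times N$ matrix $A=A(L,\sigma)$ by
$$A_{ij}:=\langle\Pi a_i,P_j\rangle,\qquad\text{that is,}\qquad\Gamma\Pi a_i=\sum_jA_{ij}a_j.\tag{7}$$
We regard $\sigma$, $L$, $w_i$, $\theta^i$, and $A$ as functions of $z$, and we introduce two conditions.

- **(A1)** No nontrivial integer combination of $\theta^1,\ldots,\theta^N$ differs by a constant from an integer combination of the $\log\nu_j$.
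- **(A2)** The map $z\mapsto(L,\sigma)$ is a submersion into the product of the Grassmannian of $k$-planes in $\mathcal T$ and the set of states.

Condition (A1) says that no monomial in the eigenvalue ratios of the solution can be read off from the data. Condition (A2) says that the instances have no special structure.

### 4.2 Converse theorem

The matrix $A$ acts on row vectors. A *flag* is a chain $0=V_0\subset V_1\subset\cdots\subset V_N=\mathbb C^N$ with $\dim V_i=i$ that does not depend on $z$. The dimension of a space such as $V_i+V_iA$ means its value at generic $z$ near $z_0$.

**Theorem 1.** *Assume (A1).*

*(i) If $p\in\mathsf P_r$, there is a flag such that*
$$\dim(V_i+V_iA)\le i+r\qquad(i=1,\ldots,N).\tag{8}$$

*(ii) If $p\in\mathsf E_r$, there is a flag spanned by integer vectors such that*
$$\min\big\{\dim(V_{i-1}+V_iA),\ \dim(V_{i-1}+V_i(I-A))\big\}\le i-1+r\qquad(i=1,\ldots,N).\tag{9}$$

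For $r=0$, this characterizes the families that have an analytical formula.

**Corollary 1.** *Assume (A1). If $p$ is elementary at $z_0$, then $A$ is triangular in a fixed rational basis, and each diagonal entry is identically $0$ or identically $1$. Conversely, if $A$ has this form, then $p$ is elementary at almost every $z$ near $z_0$.*

Theorem 1 and Corollary 1 are proven in Appendix B.

### 4.3 Exact number of free parameters

Under (A2), no flag is better than any other.

**Lemma 1.** *Assume (A2), and let $1\le r\le\min\{k,m-k\}$. Every flag has the following properties.*

*(i) If $2r\le N$, then $\dim(V_r+V_rA)=2r$.*

*(ii) If $2r-1\le N$, then $V_{r-1}+V_rA$, $V_{r-1}+V_r(I-A)$, and $V_r+V_{r-1}A$ have dimension $2r-1$.*

Lemma 1 is proven in Appendix C. We define
$$r_{\mathsf E}:=\min\{k,\ m-k,\ \lceil N/2\rceil\},\qquad r_{\mathsf P}:=\min\{k,\ m-k,\ \lfloor N/2\rfloor\}.\tag{10}$$

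**Theorem 2.** *Assume (A1) and (A2). Then $\kappa_{\mathsf E}(p)\ge r_{\mathsf E}$ and $\kappa_{\mathsf P}(p)\ge r_{\mathsf P}$ at every $z$ near $z_0$. At almost every such $z$, both bounds are equalities, and $p$ is an elementary function of $z$ and of the solution of a single real nonsingular elementary system in $r_{\mathsf E}$ unknowns.*

Theorem 2 is proven in Appendix D. In (10), the term $k$ comes from the mixture parameter, and the term $m-k$ comes from the natural parameter, as in [6, 7].

The third term has the following origin. If the relations $\theta^i=\log w_i$ are dropped, the remaining conditions are algebraic and leave $N$ degrees of freedom. A trial value of $w_i$ fixes two of them, because its logarithm is free of charge.

**Remark 1.** The single system can be written as a local convex minimization. Let $\Phi(z,t)=0$ be the system, and let $\tilde J(z,t)$ be an elementary function that equals $J(p(z))$ at its solution. For a large constant $\gamma$, the function
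$$\tilde J-\frac{\partial\tilde J}{\partial t}\Big(\frac{\partial\Phi}{\partial t}\Big)^{-1}\Phi+\gamma\|\Phi\|^2$$
is strictly convex in $t$ near the solution. It is stationary there, with value $J(p(z))$.

**Remark 2.** Besides rational operations, our constructions use algebraic germs only as simple roots of single polynomials. If each such root is charged one unknown, the upper bound $r_{\mathsf E}$ increases by at most one.

## 5 Capacities of classical and quantum channels

### 5.1 Problem setting

A channel is a list $W=(W_1,\ldots,W_{n_1})$ of states of a system, where $n_1=k+1\ge2$. We define
$$C(W):=\max_p\Big[H\Big(\sum_xp_xW_x\Big)-\sum_xp_xH(W_x)\Big],\tag{11}$$
where $p$ ranges over probability distributions. The expression in brackets is the weighted sum of the mutual informations between the input and the components.

We call $W$ *regular* when the maximizer is unique and positive, and the Hessian there is negative definite. The regular channels form an open set $\mathcal R$, on which $C$ and the maximizer $p$ are analytic.

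**Theorem 3.** *At every regular channel, $\kappa_{\mathsf E}(C)\ge r_{\mathsf E}$ and $\kappa_{\mathsf P}(C)\ge r_{\mathsf P}$. Both bounds are equalities at almost every regular channel. The same statements hold for $p$.*

### 5.2 Check of Conditions (A1) and (A2)

We take the coordinates of $W$ as $z$, and the eigenvalues of all components of all $W_x$ as $\nu$. We set $\rho_x=W_x$ and $h_x=H(W_x)$.

With indices modulo $n_1$, put $D_x:=D(W_{x+1}\|W_x)$. This analytic function is nonzero when the two states differ in exactly one component. Hence the set $\mathcal R'\subset\mathcal R$ on which all $W_x$ are simple and all $D_x$ are nonzero is open and has full measure in $\mathcal R$. Let $\nabla_x$ be the vector field that moves $W_x$ with velocity $W_{x+1}-W_x$ and fixes the other states.

**Lemma 2.** *On $\mathcal R'$, Condition (A2) holds, and*
$$p_x=-\nabla_xC/D_x.\tag{12}$$
*At the points of $\mathcal R'$ where $\sigma$ is simple, Condition (A1) also holds.*

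*Proof.* Let $\ell$ be the affine function on $\mathcal M$ with $\ell(W_x)=H(W_x)$ for all $x$. Let $\pi_x$ be the barycentric coordinates on $\mathcal M$. Then $\sigma$ is a nondegenerate stationary point of $H-\ell$ on $\mathcal M$, and $C$ is its value.

The field $\nabla_x$ does not change $\mathcal M$. The derivative of $H-\ell$ at $W_x$ in the direction $W_{x+1}-W_x$ is $D_x$. Therefore, differentiating the relations that define $\ell$ gives
$$\nabla_x\ell=D_x\pi_x.\tag{13}$$
By stationarity, $\nabla_xC=-D_x\pi_x(\sigma)$, which is (12).

The map $W\mapsto\mathcal M$ is a submersion, and the $\pi_x$ span all affine functions on $\mathcal M$. By (13), $W\mapsto(\mathcal M,\ell)$ is a submersion. The pair of $\mathcal M$ and the linear part of $\ell$ determines $(L,\sigma)$ by a local diffeomorphism. Indeed, the inverse assigns to $(L,\sigma)$ the space $\sigma+L$ and the restriction to $L$ of the derivative of $H$ at $\sigma$. This proves (A2).

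To show (A1), suppose that
$$\sum_ic_i\theta^i=\sum_xf_x(W_x)+\text{const},$$
where $f_x$ is a linear combination of the logarithms of the eigenvalues of $W_x$. By (13), the field $\sum_xD_x^{-1}\nabla_x$ changes $\ell$ only by a constant, so it does not change $\sigma$. Hence
$$\sum_x\frac{\nabla_xf_x}{D_x}=0.\tag{14}$$

The numerators in (14) belong to $\mathbb C(z,\nu)$. Each $D_x$ is a linear form in the $\log\nu_j$ with coefficients in this field. The eigenvalues range over an open subset of a product of simplices, so the $\log\nu_j$ are linearly independent modulo constants. By Lemma 3(iii) of Appendix A, they are algebraically independent over $\mathbb C(z,\nu)$. We may thus treat them as indeterminates.

We claim that no two of the forms $D_x$ are proportional. Substitute $\tau_x$ for every logarithm in the first component of $W_x$, and $0$ for the logarithms in the other components. Then $D_x$ becomes $\epsilon_1(\tau_{x+1}-\tau_x)$, which proves the claim for $n_1\ge3$. For $n_1=2$, proportionality would force $D_1+D_2=0$ identically. This fails when $W_1$ and $W_2$ differ in exactly one component.

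Now multiply (14) by $\prod_xD_x$ and reduce modulo one form $D_x$. The claim gives $\nabla_xf_x=0$. Since $W_{x+1}$ varies in an open set, $f_x$ is constant. Thus $\sum_ic_i\theta^i$ is constant, and (A2) yields $c=0$. ∎

*Proof of Theorem 3.* By (A2), $\sigma$ is simple on an open subset of $\mathcal R'$ of full measure. On this subset, $C$ is an elementary function of $(W,p)$. Conversely, (12) and (F1) place $p$ in every class that contains $C$. Hence $C$ and $p$ have the same numbers of free parameters there, and Theorem 2 applies. The subset is dense in $\mathcal R$, so (F2) extends the lower bounds to all of $\mathcal R$. ∎

### 5.3 Capacity of classical channel

We take one classical component of size $n_2$ and weight $1$. Then (11) is the channel capacity, and $m=N=n_2-1$.

**Corollary 2.** *For the capacity of a classical channel, both $\kappa_{\mathsf E}$ and $\kappa_{\mathsf P}$ are at least $\min\{n_1-1,n_2-n_1\}$ at every regular channel, with equality at almost every one.*

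Regular channels exist whenever $2\le n_1\le m+1$. To see this, let $X_1,\ldots,X_{n_1}\in\mathcal T$ be the vertices of a regular simplex centered at $0$ in the Hilbert–Schmidt norm, and put $W_x=I/n_2+\delta X_x$. As $\delta\to0$, the objective function divided by $\delta^2$ converges in $C^2$ to
$$\frac{n_2}2\Big(\|X_1\|^2-\Big\|\sum_xp_xX_x\Big\|^2\Big).$$
Hence $W$ is regular for small $\delta>0$. The same argument applies to a quantum component.

### 5.4 Classical secrecy capacity

We take two classical components. The receiver $Y$ has size $n_2$ and weight $1$, and the eavesdropper $Z$ has size $n_3$ and weight $-1$. The channel is degraded when $W^Z=T\circ W^Y$ for some channel $T$. In that case, (11) is the secrecy capacity [19, 20]. Here $m=N=n_2+n_3-2$.

For $2\le n_1\le n_2$, the regular degraded channels contain a nonempty open set. Indeed, a regular $W^Y$ and a constant positive $T$ give a regular channel. The map $(W^Y,T)\mapsto(W^Y,T\circ W^Y)$ is a submersion there, because the $W^Y_x$ are linearly independent.

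**Corollary 3.** *For the secrecy capacity, both $\kappa_{\mathsf E}$ and $\kappa_{\mathsf P}$ are at least $\min\{n_1-1,\,n_2+n_3-n_1-1\}$ at every interior point of the set of regular degraded channels, with equality at almost every such point.*

This number is positive even for $n_1=n_2$, where it equals $\min\{n_1,n_3\}-1$. Hence the analytical formula for square channels has no wire-tap counterpart in our classes.

### 5.5 Capacity of classical-quantum channel

We take one quantum component of size $n_2$ and weight $1$. Then (11) is the capacity [21, 22], and we have $m=n_2^2-1$ and $N=n_2-1$. Regular channels exist for $2\le n_1\le n_2^2$.

**Corollary 4.** *For the capacity of a cq channel, we have*
$$\kappa_{\mathsf E}\ge\min\Big\{n_1-1,\ n_2^2-n_1,\ \Big\lfloor\frac{n_2}2\Big\rfloor\Big\},\qquad\kappa_{\mathsf P}\ge\min\Big\{n_1-1,\ n_2^2-n_1,\ \Big\lfloor\frac{n_2-1}2\Big\rfloor\Big\}$$
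*at every regular channel, with equality at almost every one.*

**Example 1.** Consider a qubit with two or three inputs. Let $\tanh(\theta/2)\,\mathbf n$ be the Bloch vector of $\sigma$, with $\|\mathbf n\|=1$. The condition $\sigma\in\mathcal M$ fixes the part of this vector that is orthogonal to $L$; let $b$ be its length. Equation (6) fixes the part of $\theta\mathbf n$ that is parallel to $L$; let $c$ be its length. Hence
$$b^2\coth^2(\theta/2)+c^2/\theta^2=1.$$
This is an algebraic relation between $\theta$ and $e^\theta$, like the one that defines the Lambert function. Accordingly, Corollary 4 gives $\kappa_{\mathsf E}=1$ and $\kappa_{\mathsf P}=0$ at almost every regular channel.

## 6 One step of the reverse em-algorithm

Let $W$ be a classical or cq channel with full-support outputs. The em iteration of [5, 6] sends a positive input distribution $p$ to the distribution
$$q_x\ \propto\ p_x\exp\Big(-D\Big(W_x\Big\|\sum_{x'}p_{x'}W_{x'}\Big)\Big).\tag{15}$$
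The reverse em step is the inverse map $(W,q)\mapsto p$. In [6] it is computed by a minimization over $n_1-1$ mixture parameters, or over the natural parameters of the output.

**Theorem 4.** *Let $n_1,n_2\ge2$. For a classical channel, both $\kappa_{\mathsf E}$ and $\kappa_{\mathsf P}$ of the reverse em step are at least $\min\{n_1,n_2\}-1$. For a cq channel,*
$$\kappa_{\mathsf E}\ge\min\Big\{n_1,\ n_2^2,\ \Big\lceil\frac{n_1+n_2}2\Big\rceil\Big\}-1,\qquad\kappa_{\mathsf P}\ge\min\Big\{n_1,\ n_2^2,\ \Big\lfloor\frac{n_1+n_2}2\Big\rfloor\Big\}-1.$$
*These bounds hold at every $(W,q)$ with full support, with equality at almost every one.*

*Proof.* We use two components of weight $1$: a classical one of size $n_1$, and the output. Write $q_x\propto e^{\eta_x}$ with $\eta_{n_1}=0$. This change of variables is elementary in both directions. Put
$$z=(W,\eta),\qquad\rho_x=(\delta_x,W_x),\qquad h_x=-\operatorname{Tr}W_x\log W_x-\eta_x,$$
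where $\delta_x$ is the point mass. Let $\nu$ be the eigenvalues of the $W_x$. Then (6) is equivalent to (15). The function (5) has a negative definite Hessian and an interior maximizer.

The space $\mathcal M$ is the graph of an affine map, which varies with $W$ over an open set of affine maps. For fixed $W$, the vector $\eta$ varies the linear term in (5) freely. Hence (A2) follows as in Lemma 2. In particular, the $W_x$ and $\sigma$ are simple on an open set of full measure, and we work on that set.

Suppose that $\sum_ic_i\theta^i$ depends only on $W$. As a function of the state, it then has zero derivative along $L$, for an open set of pairs $(L,\sigma)$. For fixed $\sigma$ these spaces $L$ span $\mathcal T$, so $c=0$. This proves (A1).

Finally, $k=n_1-1$ and $N=n_1+n_2-2$. The number $m-k$ is $n_2-1$ in the classical case and $n_2^2-1$ in the cq case. Theorem 2 and (F2) give the statement. ∎

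Thus the better of the two implementations in [6] is optimal for classical channels. A comparison with Corollaries 2 and 4 also shows that a single reverse step generically needs at least as many free parameters as the capacity itself.

## 7 Conclusion

Under Conditions (A1) and (A2), the minimum number of free parameters of problem (5) is $\min\{k,\,m-k,\,\lceil N/2\rceil\}$ at almost every instance. The first two terms are the numbers of mixture and natural parameters, and they give the complete answer for classical systems. The third term matters only for quantum systems, where there are fewer eigenvalues than coordinates. We have checked the conditions for the three capacities treated in [6] at regular channels, and for the reverse em step.

Our results concern formulas that are valid on an open set of instances. They do not exclude shortcuts for individual channels or for families with special structure. Theorem 1 still applies to such a family if it satisfies (A1), but we have shown that it is sharp only under (A2) or in the situation of Corollary 1. The exact number for structured families, such as channels with prescribed zeros, remains open.

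## Appendix A: Differential forms

Let $\mathcal K$ be the field of germs of meromorphic functions at $z_0$, with the derivations $\partial_a=\partial/\partial z_a$. For a field $\mathbb C\subset\mathcal F\subset\mathcal K$, let $\Omega_{\mathcal F}$ be the $\mathcal K$-vector space of Kähler differentials of $\mathcal K$ over $\mathcal F$. It is generated by the *exact forms* $\mathrm dy$, $y\in\mathcal K$, subject to additivity, the Leibniz rule, and $\mathrm dy=0$ for $y\in\mathcal F$. The chain rule for transcendental functions is not imposed.

We use the following standard facts (see [13, 14]).

- The linear functionals on $\Omega_{\mathcal F}$ correspond to the derivations of $\mathcal K$ that vanish on $\mathcal F$.
- Exact forms $\mathrm dy_1,\ldots,\mathrm dy_s$ are linearly independent if and only if $y_1,\ldots,y_s$ are algebraically independent over $\mathcal F$.
- The quotient of $\Omega_{\mathcal F}$ by the span of $\mathrm dy_1,\ldots,\mathrm dy_s$ is $\Omega_{\mathcal F(y_1,\ldots,y_s)}$.
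- If $\mathcal F$ is closed under all $\partial_a$, then $\mathcal L_a(f\,\mathrm dy):=(\partial_af)\,\mathrm dy+f\,\mathrm d(\partial_ay)$ defines additive maps of $\Omega_{\mathcal F}$.

A subspace preserved by all $\mathcal L_a$ is called *invariant*.

**Proposition 1** (Rosenlicht [14, Proposition 4]). *Let $\gamma_1,\ldots,\gamma_s\in\mathbb C$ be linearly independent over $\mathbb Q$, and let $v,u_1,\ldots,u_s\in\mathcal K$ with $u_j\ne0$. If $\mathrm dv+\sum_j\gamma_j\,\mathrm du_j/u_j=0$ in $\Omega_{\mathcal F}$, then $v,u_1,\ldots,u_s$ are algebraic over $\mathcal F$.*

For a holomorphic germ $v$, we define
$$\mu(v):=\mathrm dv-\frac{\mathrm d(e^v)}{e^v}.$$
This form is additive in $v$, and $\mathcal L_a\mu(v)=0$. The next lemma collects arguments that go back to Ax [13].

**Lemma 3.** *Let $\mathcal F$ be closed under all $\partial_a$, and let $v_1,\ldots,v_n$ be holomorphic germs.*

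*(i) If $M\subset\Omega_{\mathcal F}$ is invariant, then $\{c\in\mathcal K^n\mid\sum_ic_i\mu(v_i)\in M\}$ is spanned by vectors in $\mathbb C^n$.*

*(ii) Let $T\subset\Omega_{\mathcal F}$ be spanned by finitely many exact forms, and let $c\in\mathbb C^n$. If $\sum_ic_i\mu(v_i)\in T$, then $\sum_ic_i\,\mathrm dv_i$ and $\sum_ic_i\,\mathrm d(e^{v_i})/e^{v_i}$ belong to $T$.*

*(iii) The linear relations among the $\mu(v_i)$ in $\Omega_{\mathbb C(z)}$ are spanned by the integer vectors $c$ for which $\sum_ic_iv_i$ is constant. In particular, logarithms of algebraic germs that are linearly independent modulo constants are algebraically independent over $\mathbb C(z)$.*

*Proof.* (i) Since $\mathcal L_a\mu(v_i)=0$, the space is preserved by every $\partial_a$. Take its basis in reduced row echelon form. The derivative of a basis vector lies in the space and vanishes at all pivots, so it is zero.

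(ii) Write $c=\sum_j\gamma_jc^{(j)}$ with integer vectors $c^{(j)}$ and with $\gamma_j$ linearly independent over $\mathbb Q$. Put $v:=\sum_ic_iv_i$ and $u_j:=\exp\sum_ic^{(j)}_iv_i$. Then
$$\sum_ic_i\mu(v_i)=\mathrm dv-\sum_j\gamma_j\frac{\mathrm du_j}{u_j}.\tag{16}$$
Let $T$ be spanned by $\mathrm dy_1,\ldots,\mathrm dy_s$. Proposition 1 for the field $\mathcal F(y_1,\ldots,y_s)$ gives $\mathrm dv\in T$, and the second form belongs to $T$ by subtraction.

(iii) By (i), it suffices to consider a relation $c\in\mathbb C^n$. In $\Omega_{\mathbb C}$, the form (16) then equals $\sum_af_a\,\mathrm dz_a$ for some $f_a\in\mathcal K$. The functional given by $\partial_a$ annihilates every $\mu(v_i)$, so $f_a=0$. By Proposition 1 for $\mathbb C$, each $u_j$ is constant. Hence $c$ is a combination of integer vectors of the stated kind. These vectors are relations because $\mu$ is additive. For the last statement, note that $\mu(v)=\mathrm dv$ in $\Omega_{\mathbb C(z)}$ when $e^v$ is algebraic. ∎

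## Appendix B: Proofs of Theorem 1 and Corollary 1

We fix $\mathcal F:=\mathbb C(\beta)$, which is closed under all $\partial_a$, and write $\Omega:=\Omega_{\mathcal F}$.

**(Step 1) The forms of the problem.** Put
$$\alpha_i:=\mathrm dw_i/w_i,\qquad\omega_i:=\mu(\theta^i)=\mathrm d\theta^i-\alpha_i,$$
and regard $\alpha$, $\omega$, and $\theta$ as column vectors. We claim that the $\omega_i$ are linearly independent, that
$$\alpha=-A\omega,\qquad\mathrm d\theta=(I-A)\omega,\tag{17}$$
and that every $\mathrm dp_x$ lies in their span.

The space $\Omega$ is the quotient of $\Omega_{\mathbb C(z)}$ by the forms $\mathrm d\log\nu_j=\mu(\log\nu_j)$. Hence the independence follows from Lemma 3(iii) and (A1).

Let $\xi$ be a derivation that vanishes on $\mathcal F$. Then $X:=\xi\sigma=\sum_x(\xi p_x)\rho_x$ lies in $L$, with scalars extended to $\mathcal K$. The tuple $\Lambda:=\sum_j\theta^jP_j$ differs from $\log\sigma$ by a scalar matrix in each component, so it may replace $\log\sigma$ in (6).

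Since $w_j$ and $P_j$ are algebraic functions of $\sigma$, the derivation $\xi$ acts on them as the directional derivative along $X$. In particular, (4) gives $\alpha_i(\xi)=g(a_i,X)$. The value $\xi\theta^j$ exceeds the directional derivative of $\theta^j$ by $\omega_j(\xi)$. Therefore $\xi\Lambda$ is the directional derivative of $\Lambda$ plus $\sum_j\omega_j(\xi)P_j$. Applying $\xi$ to (6), we obtain
$$g(Y,X)+\sum_j\omega_j(\xi)\langle Y,P_j\rangle=0\qquad(Y\in L).\tag{18}$$
For $Y=\Pi a_i$, the first term is $g(a_i,X)=\alpha_i(\xi)$. This proves (17). If all $\omega_j(\xi)$ vanish, then (18) gives $X=0$, and hence $\xi p_x=0$. This proves the last claim.

**(Step 2) The defect of the chain rule.** Let $f$ be a germ, and let $y$ be a tuple of germs at $z_0$ whose value is the base point of $f$. Write $f_{,j}$ for the partial derivatives of $f$. We define
$$\Delta[f;y]:=\mathrm d(f(y))-\sum_jf_{,j}(y)\,\mathrm dy_j\in\Omega .$$
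Direct calculation gives
$$\Delta[f\circ h;y]=\Delta[f;h(y)]+\sum_jf_{,j}(h(y))\,\Delta[h_j;y],\tag{19}$$
$$\mathcal L_a\Delta[f;y]=\sum_j(\partial_ay_j)\,\Delta[f_{,j};y].\tag{20}$$
If $t$ is the solution of a nonsingular system $\Phi=0$, then (19) yields
$$\Delta[t;y]=-\Big(\frac{\partial\Phi}{\partial t}\Big)^{-1}\Delta[\Phi;(y,t(y))].\tag{21}$$
Polynomials have zero defect. By (21), so do all algebraic germs.

**(Step 3) The record of a procedure.** We write $\langle\mathrm dy\rangle$ for the span of the $\mathrm dy_j$. A *record of width $r$ over $y$* is a finite sequence $(M_j,T_j)_{j=0}^n$ of pairs of subspaces of $\Omega$ with the following properties.

- **(R1)** $M_0=0$, each $M_j$ is invariant, and $M_{j+1}=M_j+\mathcal K\mu_j$ for some form $\mu_j$.
- **(R2)** $T_j$ is spanned by finitely many exact forms, and it contains $M_j+\langle\mathrm dy\rangle$ with codimension at most $r$.
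- **(R3)** $T_n=M_n+\langle\mathrm dy\rangle$.

The record is *elementary* if it also satisfies the following.

- **(R4)** $\mu_j=\mu(v_j)$ for some germ $v_j$, and $T_j$ contains $\mathrm dv_j$ or $\mathrm d(e^{v_j})$.

The choice $v_j=0$ gives an idle step. We claim that for every tuple $f\in\mathsf P_r$ and every $y$ as in Step 2, there is a record of width $r$ over $y$ with $\Delta[f;y]\in M_n$. If $f\in\mathsf E_r$, the record can be chosen elementary.

First, records can be concatenated. Let $(M_j,T_j)_{j=0}^n$ be a record over $y$, and let $(M'_j,T'_j)$ be a record over a tuple $y'$ with $\langle\mathrm dy'\rangle\subset T_n$. Suppose that both have width $r$. After an idle step, append the pairs $(M_n+M_j',\,T_n+T_j')$. By (R3),
$$M_n+M_j'+\langle\mathrm dy\rangle=T_n+M_j'+\langle\mathrm dy'\rangle .$$
Hence the result is a record of width $r$ over $y$. It is elementary if both records are. Taking $y'=y$ reduces the claim for tuples to the claim for single germs.

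We now use induction on the construction in Definition 1.

*Basic germs.* For an algebraic germ, take $n=0$ and $T_0=\langle\mathrm dy\rangle$. For $\exp$ or $\log$, take one step with $v_0=y$ or $v_0=\log y$, respectively. For a Pfaffian chain, let $M_i$ be the span of $\Delta[f_1;y],\ldots,\Delta[f_i;y]$. It is invariant by (1), (19), and (20). In all cases put $T_i=M_i+\langle\mathrm dy\rangle$. This space is spanned by the exact forms of $y$ and of the functions evaluated so far.

*Composition.* For $f\circ h$, take a record for $h$ over $y$. Its last space $T_n$ contains every $\mathrm d(h_j(y))$. Append a record for $f$ over $h(y)$, and use (19).

*Solution of a system.* Let $t$ solve a system $\Phi\in\mathsf P_{r-s}$ in $s$ unknowns. Take a record for $\Phi$ of width $r-s$ over $(y,t(y))$. Regarded as a sequence over $y$, it satisfies (R2) with codimension at most $r$. By (21), $\Delta[t;y]\in M_n$. Hence $\mathrm d(t(y))\in M_n+\langle\mathrm dy\rangle$, and (R3) holds over $y$ as well. Property (R4) is unaffected.

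This proves the claim.

**(Step 4) Proof of (i).** Let $p\in\mathsf P_r$. Then $w_i,\theta^i\in\mathsf P_r$. Take a record for this tuple over $y=z$. Since $\langle\mathrm dz\rangle=0$, all $\mathrm dw_i$ and $\mathrm d\theta^i$ belong to $M_n$.

Consider the injective linear map $\iota:\mathcal K^N\to\Omega$, $c\mapsto c\omega$. By Lemma 3(i), $\iota^{-1}(M_j)$ is the $\mathcal K$-span of a subspace $U_j\subset\mathbb C^N$. These subspaces increase from $U_0=0$ to $U_n=\mathbb C^N$, by at most one dimension at each step. Hence they form a flag $(V_i)$, with repetitions.

Let $U_j=V_i$ and $c\in V_i$. Then $c\omega\in T_j$. Lemma 3(ii) and (17) give $cA\omega=-c\alpha\in T_j$. Thus $\iota^{-1}(T_j)$ contains $V_i+V_iA$. On the other hand, $\iota^{-1}(T_j)/\iota^{-1}(M_j)$ embeds in $T_j/M_j$, so
$$\dim\iota^{-1}(T_j)\le\dim U_j+r.\tag{22}$$
Dimensions over $\mathcal K$ are dimensions at generic $z$, so (8) follows.

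**(Step 5) Proof of (ii).** Now let the record be elementary. By Lemma 3(iii), $U_{j+1}$ is spanned by integer vectors $c$ such that
$$c\theta=\sum_{j'\le j}e_{j'}v_{j'}+\sum_le'_l\log\nu_l+\text{const}$$
with integers $e_{j'}$ and $e'_l$. For such a vector,
$$c\,\mathrm d\theta=\sum_{j'\le j}e_{j'}\,\mathrm dv_{j'},\qquad c\alpha=\sum_{j'\le j}e_{j'}\frac{\mathrm d(e^{v_{j'}})}{e^{v_{j'}}}.\tag{23}$$

Choose $j$ with $U_j=V_{i-1}$ and $U_{j+1}=V_i$. By Lemma 3(ii), all terms in (23) with $j'<j$ belong to $T_j$. By (R4), the term with $j'=j$ belongs to $T_j$ in one of the two sums, and this sum can be chosen independently of $c$. By (17), $\iota^{-1}(T_j)$ therefore contains $V_i(I-A)$ or $V_iA$. It also contains $V_{i-1}$, so (22) gives (9). ∎

*Proof of Corollary 1.* For $r=0$, (9) says that $A$ or $I-A$ maps $V_i$ into $V_{i-1}$ for each $i$. This is the stated form.

Conversely, let $c^{(1)},\ldots,c^{(N)}$ be integer vectors adapted to such a flag, and put $v_i:=c^{(i)}\theta$. By (17), $\mathrm dv_i$ or $\mathrm d(e^{v_i})$ lies in the span of $\mu(v_1),\ldots,\mu(v_{i-1})$. Hence $v_i$ or $e^{v_i}$ is algebraic over $\mathcal F(v_1,e^{v_1},\ldots,v_{i-1},e^{v_{i-1}})$. By Step 1, each $p_x$ is algebraic over the field generated by $\mathcal F$ and all $v_i$, $e^{v_i}$. At almost every $z$, each of these algebraic elements is a simple root of its minimal polynomial. Hence they are elementary there, by induction. ∎

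## Appendix C: Proof of Lemma 1

In each statement, the claimed dimension equals the number of obvious spanning vectors. So we have to show that some maximal minor is not identically zero. By (A2), the pair $(L,\sigma)$ ranges over a set containing a product of nonempty open sets. We identify $c\in\mathbb C^N$ with $\sum_ic_ia_i$. Then $A$ acts as $\Gamma\Pi$.

**(Step 1) Choice of $\sigma$.** We show that $g_\sigma$ is nondegenerate on every $V_i$ for generic $\sigma$. By (4),
$$g(a_i,a_j)=\epsilon_b^{-1}\big(\delta_{ij}/\lambda_i+1/\bar\lambda_b\big)$$
when $i$ and $j$ both belong to component $b$, and $g(a_i,a_j)=0$ otherwise. Here $\bar\lambda_b$ is one minus the sum of the other eigenvalues of the component.

Let the rows of $B$ form a basis of $V_i$. Their Gram determinant is a rational function of $\lambda=(\lambda_1,\ldots,\lambda_N)$. Replace $\lambda$ by $\delta\lambda$, multiply by $\delta^i$, and let $\delta\to0$. By the Cauchy–Binet formula, the limit is
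$$\sum_{|S|=i}(\det B_S)^2\prod_{j\in S}\frac1{\epsilon_{b(j)}\lambda_j},$$
where $b(j)$ is the component of $j$. The monomials are distinct, so this is not the zero function. We fix a state $\sigma$ in the given open set at which all these determinants are nonzero.

**(Step 2) Choice of $L$.** For fixed $\sigma$, the matrix $A$ is a rational function of $L$. A nonempty open subset of the real Grassmannian is Zariski dense in the complex Grassmannian. Hence it suffices to find one complex $L$, nondegenerate for $g$, that gives the claimed dimensions.

By Step 1, $\mathcal T\otimes\mathbb C$ has a $g$-orthonormal basis $e_1,\ldots,e_m$ such that $e_1,\ldots,e_i$ span $V_i$ for every $i\le N$. Since $r\le k$ and $k+r\le m$, we may take
$$L:=\operatorname{span}\{e_1+e_{r+1},\ \ldots,\ e_r+e_{2r},\ e_{2r+1},\ \ldots,\ e_{k+r}\}.$$
This space is nondegenerate and has dimension $k$. For $i\le r$, the matrices $A$ and $I-A$ send $e_i$ to
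$$\tfrac12(e_i+\Gamma e_{r+i})\qquad\text{and}\qquad\tfrac12(e_i-\Gamma e_{r+i}),$$
respectively. Here $\Gamma e_j=e_j$ for $j\le N$, and $\Gamma e_j=0$ for $j>N$.

If $2r\le N$, then $V_r+V_rA$ has the basis $e_1,\ldots,e_{2r}$. If $2r-1\le N$, each space in (ii) contains $e_1,\ldots,e_{r-1}$ and $e_{r+1},\ldots,e_{2r-1}$. The three spaces also contain $e_r+\Gamma e_{2r}$, $e_r-\Gamma e_{2r}$, and $e_r$, respectively. Hence each has dimension $2r-1$. ∎

## Appendix D: Proof of Theorem 2

**(Step 1) Lower bounds.** Conditions (A1) and (A2) hold at all points near $z_0$. Suppose that $p\in\mathsf P_r$ and $r_{\mathsf P}\ge1$. Lemma 1(i) and (8) with $i=r_{\mathsf P}$ give $2r_{\mathsf P}\le r_{\mathsf P}+r$. Suppose that $p\in\mathsf E_r$ and $r_{\mathsf E}\ge1$. Lemma 1(ii) and (9) with $i=r_{\mathsf E}$ give $2r_{\mathsf E}-1\le r_{\mathsf E}-1+r$. These are the required bounds.

**(Step 2) Systems in $k$ and in $m-k$ unknowns.** The equations (6) form a nonsingular system in $p_1,\ldots,p_k$. They are elementary because $\sigma$ is simple.

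The second system is that of [6], adapted to signed weights. Regard (6) as linear equations for the traceless part $\Lambda$ of $\log\sigma$. Their solutions are
$$\Lambda(t)=\Lambda_0+\sum_{j=1}^{m-k}t_jY_j,$$
where the $Y_j$ form a basis of the annihilator of $L$ under $\langle\cdot,\cdot\rangle$. By Cramer's rule, $\Lambda_0$ and the $Y_j$ can be chosen rational in $\beta$. Put $\sigma(t)_b:=e^{\Lambda(t)_b}/\operatorname{Tr}e^{\Lambda(t)_b}$. The condition $\sigma(t)\in\mathcal M$ is the elementary system
$$\langle Y_j,\sigma(t)-\rho_{k+1}\rangle=0\qquad(j=1,\ldots,m-k).$$

Suppose that $\dot t$ lies in the kernel of its Jacobian. Then $\dot\sigma\in L$, and $g(Y,\dot\sigma)=\langle Y,\dot\Lambda\rangle=0$ for all $Y\in L$. Hence $\dot\sigma=0$, and so $\dot t=0$. Thus the system is nonsingular. Finally, $p$ is obtained from $\sigma$ by linear algebra.

It remains to treat the case $r:=\lceil N/2\rceil\le\min\{k,m-k\}$.

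**(Step 3) A system in $\lceil N/2\rceil$ unknowns.** Let $(V_i)$ be the coordinate flag, and put
$$\zeta:=(w_1,\ldots,w_r,\ \theta^1,\ldots,\theta^{N-r}).$$
Note that $N-r$ is $r$ or $r-1$. By (17), the forms $\mathrm d\zeta_j$ span the image of $V_{N-r}+V_rA$ under $\iota$. By Lemma 1, this image is the span of all $\omega_i$. It contains all $\mathrm dp_x$, $\mathrm dw_i$, and $\mathrm d\theta^i$. Hence each $y\in\{p_x,w_i,\theta^i\}$ is algebraic over $\mathbb C(\beta,\zeta)$, and therefore over $\mathbb R(\beta,\zeta)$.

Clear the denominators in the minimal polynomial of $y$. At almost every $z$, $y$ is a simple root of the resulting polynomial. This gives a real algebraic germ $\hat y$ with $y=\hat y(\beta,\zeta)$. For the entries of $\zeta$, we take the coordinate functions. For $t\in\mathbb R^r$, we define
$$\tilde y(z,t):=\hat y\big(\beta(z),\ t_1,\ldots,t_r,\ \log t_1,\ldots,\log t_{N-r}\big),$$
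$$\Phi_i(z,t):=\tilde\theta^i(z,t)-\log\tilde w_i(z,t)\qquad(N-r<i\le N).\tag{24}$$
Then $\Phi=0$ is an elementary system of $r$ equations. It has the solution $t=(w_1,\ldots,w_r)$, at which $\tilde p=p$.

Since $\hat y$ has zero defect and $\mathrm d\beta=0$, at this solution we have
$$\mathrm dy\equiv\sum_{j\le r}\frac{\partial\tilde y}{\partial t_j}\,\mathrm dw_j\pmod{\omega_1,\ldots,\omega_{N-r}}.$$
Therefore
$$\omega_i\equiv\sum_{j\le r}\frac{\partial\Phi_i}{\partial t_j}\,\mathrm dw_j\pmod{\omega_1,\ldots,\omega_{N-r}}\qquad(N-r<i\le N).\tag{25}$$
The $\omega_i$ are linearly independent, so the Jacobian determinant is a nonzero germ. Hence the system is nonsingular at almost every $z$. This proves all statements about $\mathsf E$. It also proves the statement about $\mathsf P$ for even $N$.

**(Step 4) Saving one unknown in the Pfaffian case.** Let $N=2r-1$. The first equation of (24) is
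$$\Phi_r=\tilde\theta^r(z,t)-\log t_r=0.$$
Suppose that $\partial\Phi_r/\partial t_r$ vanishes identically along the solution. By (25), $\omega_r$ then lies in the span of the $\omega_j$ and $\alpha_j$ with $j<r$. This contradicts $\dim(V_r+V_{r-1}A)=2r-1$. Hence, at almost every $z$, the equation defines a germ $t_r=\tau(z,t_1,\ldots,t_{r-1})$.

The partial derivatives of $\Phi_r$ are algebraic functions of $z$, $t$, $\log\nu$, and $\log t_1,\ldots,\log t_{r-1}$. They do not involve $\log t_r$. By implicit differentiation, these logarithms followed by $\tau$ form a Pfaffian chain, so $\tau\in\mathsf P_0$.

Substitute $\tau$ into $\Phi_{r+1},\ldots,\Phi_N$. We obtain $r-1$ equations in $\mathsf P_0$ for $t_1,\ldots,t_{r-1}$. Their Jacobian is a Schur complement of the invertible Jacobian of (24), so it is invertible. Hence $\kappa_{\mathsf P}(p)\le r-1=\lfloor N/2\rfloor$. ∎
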